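# Two Accuracy Thresholds for Drawing Lottery Tickets from Preprocessed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse subnetwork of a shallow neural network can be selected by drawing hidden nodes from an optimized distribution defined through the discrete ridgelet transform. Once $M$ training examples have been preprocessed, the cost of the known quantum sampler is polylogarithmic in $M$, whereas that of its recent dequantization is polynomial. In this work, we ask whether better classical preprocessing, or a looser accuracy, can close this gap. We count accesses to an arbitrary read-only table whose words have the size of one training example. For polynomial-size tables and data dimension $D=\Omega(M\log M)$, the optimal classical cost per node has two sharp thresholds in the total variation error $\delta$. It is zero for $\delta>\delta_1=\sqrt{2/(\pi e)}$, it is $\Theta(\sqrt M)$ for $\delta_2<\delta<\delta_1$, and it is $\Theta(M)$ for $\delta<\delta_2$. Here $\delta_2\ge e^{-2}$ is the distance from the density $z^2e^{-z^2/2}/\sqrt{2\pi}$ to the mixtures of unit-variance Gaussians. A quantum sampler needs $O(1)$ accesses in all three regimes. The bounds are unconditional and hold for typical datasets from any input distribution with linear min-entropy.

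## 1 Introduction

According to the lottery ticket hypothesis, a large neural network contains a small subnetwork that can be trained to similar accuracy [1]. For shallow networks, Yamasaki, Subramanian, Hayakawa, and Sonoda [2] proposed finding such a subnetwork by sampling. The ridgelet transform of the data gives each candidate hidden node a weight, and a quantum algorithm draws nodes from a distribution that favors large weights.

Isogai, Yamasaki, Sonoda, and Murao [3] recently dequantized this algorithm in the spirit of [4]. Their classical sampler takes time $\tilde O(DM^2\gamma/\Delta)$ per node at constant accuracy, where $\gamma/\Delta$ is a smoothing ratio. They also give a quantum sampler that takes time $\tilde O((D\gamma/\Delta)\,\mathrm{polylog}\,M)$. Both build a data structure once and consult it for every node. The exponential gap in $D$ is thus closed, while a gap in $M$ remains.

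That gap could be an artifact of the data structure, a binary tree designed for quantum state preparation. A classical algorithm might instead store sketches, dual bases, or a stock of good nodes to be recombined. This leads to the question of this work: *after the best possible preprocessing, how much must a classical algorithm read to draw one more hidden node, and how does the answer depend on the accuracy?*

### 1.1 Problem

We study the question in the cell-probe model [5] and its quantum version [6]. The data are converted into an arbitrary table, and only probes of the table are charged.

The first obstacle is that query lower bounds do not apply to such tables. The closest ones concern Fourier sampling from an $n$-bit truth table [7–9]. Aaronson and Chen [8, Theorems 6.7 and 6.8] prove that $\Omega(n/\log n)$ queries are needed at every error below about $0.483$. They also prove that $\Omega(n)$ queries are needed at a sufficiently small constant error, as Montanaro [9] did independently. Chakrabarti, Herman, Kim, and Ozgul [10] use bounded test functions to obtain nearly tight bounds for linear algebra with sampling and query access. These query arguments rely on the unread part of the input remaining random. After preprocessing, every cell may depend on every example.

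The second obstacle is that our sampler has no input of its own. Communication lower bounds [9, 11] tolerate preprocessing, but they need an input divided among the parties. Here, whoever holds the data can draw a node and send it in one word, so counting the total communication gives nothing. Streaming separations [12] concern another setting, in which the classical machine has limited memory for the data.

### 1.2 Main Contributions

Table 1 gives the resulting complexities.

**Table 1.** Optimal number of probes per node for a polynomial-size table, a constant-size cache, and $M\log M=O(D)$.

| Total variation error | Classical | Quantum |
|---|---|---|
| $\delta>\delta_1\approx0.484$ | $0$ | $0$ |
| $\delta_2<\delta<\delta_1$ | $\Theta(\sqrt M)$ | $O(1)$ |
| $0<\delta<\delta_2$ | $\Theta(M)$ | $O(1)$ |

**A lower bound against all preprocessing.** For tables of $S$ words, we prove a lower bound of $\Omega(\min\{\sqrt M,D/\log S\})$ probes below $\delta_1$, and of $\Omega(\min\{M,D/\log S\})$ below $\delta_2$. The bounds hold even if the sampler knows the target function, and they extend to samplers that share work between nodes through a cache. The constant $\delta_1$ is the one that appears in [8]. To our knowledge, the threshold $\delta_2$, the intermediate regime, and the bounds against arbitrary preprocessing are new.

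**Samplers that attain the bounds.** We give a classical sampler that reads $O(\sqrt M)$ random examples and solves one linear system. It reaches every accuracy above $\delta_2$, so this threshold is exact. We also observe that the quantum sampler of [3] can be implemented with $O(1)$ probes in our setting.

**Implications.** When $M$ and $D$ are polynomially related, no polynomial-size classical data structure matches the quantum number of memory accesses at any error below $\delta_1$. The data model of the experiments in [3] satisfies our assumptions. Of the two accuracies used there, $\delta=0.7$ is met in high dimension without reading any data, while $\delta=0.1$ requires $\Omega(M/\log M)$ probes per node.

## 2 Settings

### 2.1 Data and Optimized Distribution

Fix a prime $P$ and an activation $g:\mathbb Z_P\to\mathbb R$ with $\sum_zg(z)=0$ and $\sum_zg(z)^2=1$. A hidden node is a pair $\theta=(a,b)\in\Theta:=\mathbb Z_P^D\times\mathbb Z_P$, and we write $\theta(x)=a^\top x-b\bmod P$. The discrete ridgelet transform is the isometry $R$ with entries $R_{\theta,x}=P^{-D/2}g(\theta(x))$.

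Given examples $(x_m,y_m)_{m\in[M]}$, let $w_\lambda^*$ minimize
$$\frac1M\sum_m|y_m-(R^\top w)(x_m)|^2+\lambda P^{-D}\|w\|_2^2 .$$
As in [2, 3], set $\gamma=\|P^{-D/2}w_\lambda^*\|_2^2$ and define the optimized distribution by
$$p^*(\theta)\propto\frac{|P^{-D/2}w^*_\lambda(\theta)|^2}{|P^{-D/2}w^*_\lambda(\theta)|^2+\Delta}.$$

We let $D,M\to\infty$ with $\log M=o(D)$, where logarithms are binary. For constants $\beta,\sigma_0\in(0,1]$, we assume the following.

1. The inputs $x_m$ are independent with law $p_{\rm data}$, and $\max_xp_{\rm data}(x)\le P^{-\beta D}$.
2. The labels are $y_m=f(x_m)$, where $|f|\le1$ and $\sigma^2:=\mathbb E_{p_{\rm data}}f^2\ge\sigma_0^2$.
3. The parameter $\lambda>0$ is arbitrary, and $\gamma/\Delta\le P^{D/2}$.

The third assumption includes the whole range in which the runtime bounds of [3] are polynomial. The experiments in [3] use uniform inputs, a sine target, $M=50D$, and $\Delta=\gamma$.

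### 2.2 Sampling from a Preprocessed Table

A *word* has $B\le C_BD$ bits, for a constant $C_B$, and is assumed long enough to hold a training example or a node. *Preprocessing* is any randomized map from the dataset to a read-only table of $S$ words and an initial cache of $K$ words. We assume $2\le S\le2^B$ and $K\ge1$.

A *classical sampler* is a randomized procedure that is called repeatedly. Each call receives the cache and fresh random bits, probes table cells adaptively, and returns a node and a new cache content. Computation and workspace within a call are free. The procedure may depend on $f$, $p_{\rm data}$, and the size parameters, but it sees the dataset only through the table and the cache.

**Definition 1 (Accuracy and cost).** Fix the dataset. A run with outputs $\theta_1,\dots,\theta_N$ is *$\delta$-accurate* if the conditional law of each $\theta_j$, given any possible values of $\theta_1,\dots,\theta_{j-1}$, is within total variation distance $\delta$ of $p^*$. Its *cost* is the expected total number of probes divided by $N$.

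An ordinary sampling data structure, such as that of [3], has a fixed table and makes independent calls. It is covered by $K=1$ with $N$ arbitrarily large. A *quantum probe* of a table $T$ is the unitary $|i,z\rangle\mapsto|i,z\oplus T_i\rangle$.

## 3 Sampling from the Optimized Distribution after Preprocessing

Let $G$ be a standard Gaussian variable with density $\varphi$, and let $\chi(z)=z^2\varphi(z)$. The thresholds are
$$\delta_1=d_{\rm TV}(\chi,\varphi),\qquad\delta_2=\inf_\nu d_{\rm TV}(\chi,\nu*\varphi),$$
where $\nu$ ranges over finitely supported probability measures on $\mathbb R$. Lemma 6 shows that $e^{-2}\le\delta_2<\delta_1=\sqrt{2/(\pi e)}$. Numerically, the uniform measure on $\{\pm3/2\}$ gives a distance of about $0.18$. No proof uses this figure.

Constants below may depend on $P,g,\beta,\sigma_0,C_B$, and the fixed error $\delta$.

### 3.1 Classical Lower Bound

**Theorem 2 (Lower bound for arbitrary preprocessing).** Fix $0<\delta<\delta_1$. Put $L=M$ if $\delta<\delta_2$, and $L=\sqrt M$ otherwise. There are constants $c,C>0$ such that, for every classical sampler with $K\le cL$, the following holds with probability $1-o(1)$ over the dataset. After any preprocessing, every $\delta$-accurate run of length $N\ge C(S+K)$ has cost at least
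$$c\,\min\left\{\frac LK,\ \frac D{\log S}\right\}.$$

The proof is in Appendix C. A condition on $N$ is necessary, since a short run could be drawn during preprocessing and stored. Some dependence on $S$ is also necessary, since a table of $2^{O(D)}$ words can list the nodes with approximately the right multiplicities.

### 3.2 Main Idea of the Lower Bound

**Reduction to one statistic.** Put $\rho=\sqrt P\,g$ and define the *score* of a node by
$$u(\theta)=\sum_{m=1}^M\eta_m\rho_m(\theta),\qquad\eta_m=\frac{y_m}{\sigma\sqrt M},\qquad\rho_m(\theta)=\rho(\theta(x_m)).$$
The score of a uniform node is asymptotically Gaussian. The optimized distribution essentially reweights nodes by $u^2$, so its score has limiting density $\chi$, which vanishes at the origin.

**What $k$ probes can control.** Suppose that the output still has high entropy given the contents of $k$ probed words. We show that the score then behaves like the contribution of $O(k)$ examples plus an independent standard Gaussian, as long as $k\ll M$. For $k\ll\sqrt M$, these examples contribute almost nothing, and the error is essentially at least $\delta_1$. For larger $k\ll M$, they can shift the Gaussian but cannot narrow it, and the error is essentially at least $\delta_2$.

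The principle that bounded side information amounts to controlling a few coordinates comes from presampling [13] and lifting theorems [14]. Our version combines the extraction property of inner products [15] with Lindeberg's replacement method [16].

**Why stored nodes do not help.** The output need not have high entropy given the probes, because a cell may contain a complete node. For a fixed table, however, the probes are determined by their addresses, so the low-entropy outputs cover only a tiny part of $p^*$. Counting addresses and contents separately follows [17], and we divide a long run into blocks as in [18].

### 3.3 Matching Classical and Quantum Samplers

**Theorem 3 (Classical samplers).** Fix $\delta>0$, and let the table be the list of examples. With probability $1-o(1)$ over the dataset, the following hold.

1. If $\delta>\delta_1$, uniform sampling is $\delta$-accurate, with cost zero.
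2. If $\delta>\delta_2$ and $M=o(D^2)$, Algorithm 1 is $\delta$-accurate with cost $O(\sqrt M)$. It runs in polynomial time and uses no cache.
3. For $N\ge K$, a sampler with a cache of $K$ words is $\delta$-accurate with cost $O(M/K)$.

Algorithm 1 prescribes the preactivations of a few examples and solves for the node, as in Prange's information-set method [19]. Averaging over the choice of examples turns these few strong constraints into a weak bias on all $M$ examples. The output density is then close to a mixture of the functions $e^{su-s^2/2}$, which realizes exactly the Gaussian mixtures allowed by the lower bound. See Appendix D.

**Theorem 4 (Quantum sampler).** With probability $1-o(1)$ over the dataset, there is a table of $O(M)$ words from which a quantum algorithm draws independent nodes with error at most $MP^{-D/2}$, using $O(1)$ expected probes per node.

This is a simplification of the quantum sampler in [3], proved in Appendix E. Theorems 2–4 give Table 1. They also show that, in the range of that table, the optimal cost below $\delta_2$ is $\Theta(M/K)$ for every cache size $K\le cM$.

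## 4 Conclusion and Discussion

We have determined, in high dimension, the number of memory accesses needed to draw an optimized ridgelet node after arbitrary preprocessing. Biasing a node toward a large weight takes about $\sqrt M$ classical accesses. Reproducing the absence of nodes with nearly zero weight takes a constant fraction of a full scan, while quantum interference produces it with a constant number of accesses. The two thresholds are independent of the activation, the target, the input distribution, and the regularization. The remaining dependence on $M$ in the dequantization of [3] therefore cannot be removed by a better data structure of polynomial size.

## A Preliminaries

### A.1 The Optimized Distribution and the Score

Write $\mathbb E_\Theta$ for the average over a uniform node. On $\mathbb Z_P$, the function $\rho$ has mean $0$ and mean square $1$. We have $|\rho|\le\sqrt P$ and $|\eta_m|\le1/(\sigma_0\sqrt M)$. If $x\ne x'$, the vectors $(x,-1)$ and $(x',-1)$ are linearly independent. Hence the values $\theta(x)$ of a uniform node are uniform and pairwise independent.

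Put $v=\sum_m\eta_m^2$. Call a dataset *typical* if its inputs are distinct and $|v-1|\le M^{-1/4}$. By a union bound and Chebyshev's inequality, this fails with probability at most $M^2P^{-\beta D}+O(M^{-1/2})=o(1)$. Throughout the appendices, $D$ is sufficiently large.

**Lemma 5.** For a typical dataset, $p^\circ:=u^2/(v|\Theta|)$ is a probability distribution, and
$$d_{\rm TV}(p^*,p^\circ)\le MP^{-D/2},\qquad\max_\theta p^*(\theta)\le\frac{2MP}{|\Theta|}.$$

*Proof.* Pairwise independence gives $\mathbb E_\Theta u^2=v$. By [3, Appendix B],
$$w_\lambda^*=R(\hat P+\lambda P^{-D}I)^{-1}\hat Pf,$$
where $\hat P$ is the diagonal matrix of the empirical input distribution. All its nonzero entries equal $1/M$, so $w_\lambda^*\propto u$ and $|P^{-D/2}w_\lambda^*|^2=\gamma p^\circ$. Thus $p^*\propto p^\circ/(1+\gamma p^\circ/\Delta)$.

By Cauchy–Schwarz, $p^\circ\le MP/|\Theta|$, and so $\gamma p^\circ/\Delta\le MP^{-D/2}$. It follows that $p^*\le(1+MP^{-D/2})p^\circ$, which gives both bounds. ∎

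### A.2 Thresholds and Test Functions

For $\tau\ge0$, write $F_\tau(z)=\mathbb EF(z+\sqrt\tau\,G)$.

**Lemma 6.** We have $e^{-2}\le\delta_2<\delta_1=\sqrt{2/(\pi e)}$. Moreover, for each $\delta<\delta_1$ there are $\epsilon>0$ and a smooth compactly supported $F:\mathbb R\to[0,1]$ such that
$$\int F\chi\ge A+\delta+5\epsilon,\qquad A:=\begin{cases}\sup_sF_1(s)&\text{if }\delta<\delta_2,\\F_1(0)&\text{otherwise.}\end{cases}\tag{1}$$

*Proof.* First, $\delta_1=\int_{-1}^1(1-z^2)\varphi(z)\,dz=2\varphi(1)$. For $F(z)=\sin^2z$, we have $\int F\chi=(1+3e^{-2})/2$ and $F_1(s)=(1-e^{-2}\cos2s)/2$. This gives $\delta_2\ge e^{-2}$.

If $\nu$ is uniform on $\{\pm s\}$, the Hermite expansion gives
$$(\nu*\varphi)/\varphi=e^{-s^2/2}\cosh(sz)=1+\tfrac{s^2}2(z^2-1)+O(s^4)\quad\text{in }L^2(\varphi).$$
Hence $d_{\rm TV}(\chi,\nu*\varphi)=(1-s^2/2)\delta_1+O(s^4)$, and $\delta_2<\delta_1$.

The mixtures $\nu*\varphi$ form a convex set at $L^1$ distance $2\delta_2$ from $\chi$. By the Hahn–Banach theorem, some measurable $H$ with $|H|\le1$ satisfies $\int H\,(\chi-\nu*\varphi)\ge2\delta_2$ for all $\nu$. Then $F=(1+H)/2$ satisfies $\int F\chi-\sup_sF_1(s)\ge\delta_2$. For the second case of (1), the indicator $F$ of $\{|z|>1\}$ satisfies $\int F\chi-F_1(0)=\delta_1$.

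In either case, setting $F$ to zero outside a large interval decreases $\int F\chi$ arbitrarily little and increases no $F_1(s)$. Mollification then changes $F$ arbitrarily little in $L^1(\mathbb R)$. Since $\chi,\varphi\le1$, it changes all these integrals uniformly little. ∎

## B Key Technical Lemma

Call a distribution $\mu$ on $\Theta$ *diffuse* if $\max_\theta\mu(\theta)\le P^{\beta D/2}/|\Theta|$. For $J\subseteq[M]$, write $u_J=\sum_{m\in J}\eta_m\rho_m$. The following central limit theorem fails so rarely that it survives a union bound over all contents of $\Omega(k)$ words.

**Lemma 7 (Gaussian behavior outside $k$ examples).** Fix a smooth compactly supported $F$. There is a constant $C_F$ with the following property. Let $k\ge1$ be an integer, and let $\mu$ be a diffuse distribution that does not depend on the dataset. Except with probability $2P^{-\beta kD/4}$ over the dataset, some $J\subseteq[M]$ with $|J|\le k$ satisfies
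$$\bigl|\mathbb E_\mu F(u)-\mathbb E_\mu F_1(u_J)\bigr|\le C_F\sqrt{k/M+|v-1|}.$$

*Proof.* We begin with two estimates. Let $\Phi:\Theta\to\mathbb R$ and $\psi:\mathbb Z_P\to\mathbb R$ be bounded by constants, with $\psi$ of mean zero. The functions $\theta\mapsto\psi(\theta(x))$ are orthogonal under $\mathbb E_\Theta$. Bessel's inequality, applied to $|\Theta|\mu\Phi$, gives
$$\sum_x\bigl|\mathbb E_\mu[\Phi(\theta)\psi(\theta(x))]\bigr|^2=O\Bigl(|\Theta|\sum_\theta\mu(\theta)^2\Bigr)=O(P^{\beta D/2}).$$
Since every input has probability at most $P^{-\beta D}$,
$$\Pr_{x\sim p_{\rm data}}\Bigl[\bigl|\mathbb E_\mu[\Phi(\theta)\psi(\theta(x))]\bigr|>M^{-2}\Bigr]=O(M^4P^{-\beta D/2}).\tag{2}$$

Next, suppose that the inputs are revealed in order, and that each is flagged with conditional probability at most $P^{-\beta D/3}$ given the earlier ones. A union bound over sets of $j$ indices gives
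$$\Pr[\text{at least }j\text{ flags}]\le M^jP^{-\beta jD/3}\le P^{-\beta jD/4}.\tag{3}$$

*First pass.* Flag $m$ if $|\mathbb E_\mu\rho_i\rho_m|>M^{-2}$ for some $i<m$, and let $J$ be the set of flagged indices. By (2) and $\log M=o(D)$, the estimate (3) applies. Thus $|J|\le k$ except with probability $P^{-\beta kD/4}$. By construction,
$$|\mathbb E_\mu\rho_i\rho_m|\le M^{-2}\quad\text{for distinct }i,m\notin J.\tag{4}$$

*Second pass.* We must also control the dependence between $u_J$ and the other terms. Fix any set $J'$ of at most $k$ indices and any vectors $\xi_m\in\mathbb Z_P^D$ for $m\in J'$. Initialize
$$U(\theta)=\frac1{\sigma\sqrt M}\sum_{m\in J'}f(\xi_m)\rho(\theta(\xi_m)),\qquad\tau=1.$$
Process the indices $m\notin J'$ in increasing order. Flag $m$ if either
$$\bigl|\mathbb E_\mu[F_\tau'(U)\rho_m]\bigr|>M^{-2}\quad\text{or}\quad\bigl|\mathbb E_\mu[F_\tau''(U)(\rho_m^2-1)]\bigr|>M^{-2}.$$
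If $m$ is not flagged and $\eta_m^2\le\tau$, *absorb* it by replacing $(U,\tau)$ with $(U+\eta_m\rho_m,\ \tau-\eta_m^2)$. Otherwise leave $(U,\tau)$ unchanged.

The current pair $(U,\tau)$ depends only on earlier inputs. The derivatives of $F_\tau$ are bounded by the suprema of those of $F$, and both $\rho$ and $\rho^2-1$ have mean zero. Hence (2) and (3) apply again.

There are at most $(1+MP^D)^k\le P^{2kD}$ choices of $(J',\xi)$. Put $k'=\lceil9k/\beta\rceil$. Except with probability
$$P^{2kD-\beta k'D/4}\le P^{-\beta kD/4},$$
every choice produces fewer than $k'$ flags. Since this holds for all choices at once, we may take $J'=J$ and $\xi_m=x_m$. The pass then starts from $U=u_J$.

*Replacement.* Taylor's theorem and $\partial_\tau F_\tau=F_\tau''/2$ give, at each absorbed index,
$$F_{\tau-\eta_m^2}(U+\eta_m\rho_m)=F_\tau(U)+\eta_m\rho_mF_\tau'(U)+\tfrac12\eta_m^2(\rho_m^2-1)F_\tau''(U)+O(M^{-3/2}).$$
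The index is not flagged, so $\mathbb E_\mu F_\tau(U)$ changes by $O(M^{-3/2})$. From now on, let $(U,\tau)$ be the final pair. Summing the changes gives
$$\bigl|\mathbb E_\mu F_\tau(U)-\mathbb E_\mu F_1(u_J)\bigr|=O(M^{-1/2}).\tag{5}$$

*Remainder.* Put $\alpha=k/M+|v-1|$. If some unflagged index outside $J$ was not absorbed, then $\tau<\max_m\eta_m^2$. Otherwise, $1-\tau\ge v-(k+k')\max_m\eta_m^2$. In both cases $\tau=O(\alpha)$.

Let $E$ be the set of unabsorbed indices outside $J$. Then $u=U+u_E$ and $\sum_{m\in E}\eta_m^2\le v-(1-\tau)=O(\alpha)$. By (4),
$$\mathbb E_\mu u_E^2\le P\sum_{m\in E}\eta_m^2+\max_m\eta_m^2=O(\alpha).$$
Consequently,
$$\bigl|\mathbb E_\mu F(u)-\mathbb E_\mu F_\tau(U)\bigr|\le\|F'\|_\infty\bigl(\mathbb E_\mu|u_E|+\sqrt\tau\bigr)=O(\sqrt\alpha).$$
Together with (5), this proves the lemma. ∎

Taking $\mu$ uniform and $k=1$ gives a special case that we use twice. For each fixed smooth compactly supported $W$, with probability $1-o(1)$,
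$$\mathbb E_\Theta W(u)=\mathbb EW(G)+o(1).\tag{6}$$

## C Proof of Theorem 2

Take $F,A,\epsilon$ from Lemma 6. We compare the mean of $F(u)$ under $p^*$ with its mean along a run. Lemma 5 and (6), with $W(z)=z^2F(z)$, show that with probability $1-o(1)$,
$$\mathbb E_{p^*}F(u)=\int F\chi+o(1).\tag{7}$$

**Parameters.** Put $k=\lceil c_0L\rceil$. For a sufficiently small constant $c_0>0$, the conclusion of Lemma 7 on a typical dataset implies
$$\mathbb E_\mu F(u)\le A+\epsilon.\tag{8}$$
Indeed, the error in that lemma is $O(\sqrt{c_0})+o(1)$. If $L=M$, then $F_1(u_J)\le A$. If $L=\sqrt M$, then $|u_J|=O(c_0)+o(1)$, and so $F_1(u_J)\le A+O(c_0)+o(1)$.

Choose an integer $C$ and a constant $c_1\in(0,1]$ such that
$$c_1\le\frac{\beta c_0}{64C_B},\qquad\frac{3C_B}C+2c_1\le\frac{\beta\epsilon}{20}.\tag{9}$$
Assume $K\le c_1L$, and set
$$n=CK,\qquad q=\bigl\lfloor c_1\min\{L,\ nD/\log S\}\bigr\rfloor.$$
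A *block* consists of $n$ consecutive calls. It is *short* if it makes at most $q$ probes, and *long* otherwise.

**Transcripts.** The transcript $\pi$ of a block consists of its initial cache and the list of addresses and contents that it probes. Let $\Omega_\pi$ be the set of random strings on which the $n$ calls, started from that cache and given those contents as answers, probe exactly those addresses and finish. When $\Omega_\pi$ has positive probability, let $\mu_{\pi,i}$ be the law of the $i$-th output conditional on $\Omega_\pi$. These laws are determined by the sampler alone.

In an actual run, a block has transcript $\pi$ exactly when $\pi$ agrees with the table and the current cache and the fresh random string lies in $\Omega_\pi$. Thus, conditional on the transcript being $\pi$, the $i$-th output has law $\mu_{\pi,i}$.

Define the set of *heavy* outputs by
$$\mathcal H_{\pi,i}=\{\theta:\mu_{\pi,i}(\theta)>P^{\beta D/4}/|\Theta|\}.$$
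It has at most $P^{-\beta D/4}|\Theta|$ elements. On a typical dataset, Lemma 5 therefore gives
$$p^*(\mathcal H_{\pi,i})\le2^{-\beta D/5}.\tag{10}$$

If the complement of $\mathcal H_{\pi,i}$ has $\mu_{\pi,i}$-mass at least $P^{-\beta D/4}$, conditioning on it gives a diffuse distribution. By (9), the number of pairs $(\pi,i)$ with $\pi$ short is at most
$$n2^{KB}(1+S2^B)^q\le n2^{(K+3q)B}\le P^{\beta kD/8}.$$
Apply Lemma 7 and (8) to all these diffuse distributions. With probability $1-o(1)$, every short $\pi$ and every $i$ satisfy
$$\sum_{\theta\notin\mathcal H_{\pi,i}}\mu_{\pi,i}(\theta)F(u(\theta))\le A+\epsilon.\tag{11}$$
When the complement has mass below $P^{-\beta D/4}$, this inequality is immediate.

Fix a typical dataset satisfying (7) and (11). These conditions do not involve the preprocessing or $N$. Consider any $\delta$-accurate run of length $N\ge C(S+K)$ and cost $t$. Divide its first $N'=n\lfloor N/n\rfloor\ge N/2$ calls into blocks.

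**Using the accuracy.** Let $\mathcal D_j$ be the conditional law of $\theta_j$ given the earlier outputs. Using independent auxiliary coins, *mark* position $j$ with probability $\min\{1,p^*(\theta_j)/\mathcal D_j(\theta_j)\}$. Earlier marks depend only on earlier outputs and their own coins. Hence
$$\Pr[\theta_j=\theta,\ j\text{ marked}\mid\text{earlier outputs and marks}]=\min\{\mathcal D_j(\theta),p^*(\theta)\}.\tag{12}$$
Since $0\le F\le1$ and the run is $\delta$-accurate,
$$\mathbb E\bigl[F(u(\theta_j))\,\mathbf 1\{j\text{ marked}\}\bigr]\ge\mathbb E_{p^*}F(u)-\delta.\tag{13}$$

**Few marked outputs are heavy.** Let $Y$ count the marked positions in short blocks whose outputs are heavy for their own transcript and position. If $Y\ge\epsilon N'$, this is witnessed by three objects:

- a table;
- for each block, either the symbol "long" or a short transcript consistent with that table;
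- a set of at least $\epsilon N'$ positions in the short blocks.

A fixed choice of these objects prescribes a fixed heavy set at each selected position. By (10) and (12), applied successively, the probability that all selected positions are marked and land in their prescribed sets is at most $2^{-\beta\epsilon DN'/5}$. This estimate does not condition on the chosen table or transcripts actually occurring.

Given the table, a transcript is specified by its cache and its addresses. The number of choices is therefore at most
$$2^{SB}\bigl(1+2^{KB}(1+S)^q\bigr)^{N'/n}\,2^{N'}.$$
Its logarithm, divided by $N'$, is at most
$$\frac{SB}{N'}+\frac{1+KB+2q\log S}n+1\le\Bigl(\frac{3C_B}C+2c_1\Bigr)D+2\le\frac{\beta\epsilon D}{10}.$$
A union bound gives $\Pr[Y\ge\epsilon N']=o(1)$, and so $\mathbb EY\le(\epsilon+o(1))N'$.

**Conclusion.** Average (13) over $j\le N'$, and split its left side into three parts.

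- The expected number of long blocks is at most $tN/(q+1)$, so they contribute at most $2tn/(q+1)$.
- Marked heavy outputs in short blocks contribute at most $\epsilon+o(1)$.
- The remaining outputs in short blocks contribute at most $A+\epsilon$, by (11).

Using (7), we obtain
$$\int F\chi-\delta\le\frac{2tn}{q+1}+A+2\epsilon+o(1).$$
By (1), this implies
$$t\ge\frac{\epsilon(q+1)}n\ge\epsilon c_1\min\left\{\frac L{CK},\ \frac D{\log S}\right\}.$$
The theorem follows with $c=\epsilon c_1/C$. ∎

## D Proof of Theorem 3

We start with part 2. Choose a finitely supported $\nu$ with $d_{\rm TV}(\chi,\nu*\varphi)<\delta$, and $s_0\ge1$ such that $[-s_0,s_0]$ contains its support. Put $\kappa=2s_0\sqrt P/(\sigma_0\sqrt M)$, which is less than $1$ for large $M$.

> **Algorithm 1: Classical sampling from $O(\sqrt M)$ examples**
>
> 1. Draw $s\sim\nu$. Include each $m\in[M]$ in a set $I$ independently with probability $\kappa$.
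> 2. For each $m\in I$, probe $(x_m,y_m)$ and independently draw $z_m\in\mathbb Z_P$ with $\Pr[z_m=z]=(1+s\eta_m\rho(z)/\kappa)/P$.
> 3. If the vectors $(x_m,-1)$, $m\in I$, are linearly independent, return a uniform solution $\theta$ of the equations $\theta(x_m)=z_m$, $m\in I$.
> 4. Otherwise return a uniform node.

Step 2 defines a probability distribution because $\rho$ has mean zero and $|s\eta_m\rho|\le\kappa/2$. The expected number of probes is $\kappa M=O(\sqrt M)$, and step 3 is Gaussian elimination. The weights $\eta_m$ involve $\sigma$. A stored estimate, such as the root mean square of the labels, works equally well: it multiplies $s$ by $1+o(1)$, which does not affect the argument below.

Let $\mathcal D$ be the output law. Given $s$ and a linearly independent set $I$, the output has density
$$\prod_{m\in I}\bigl(1+s\eta_m\rho_m/\kappa\bigr)$$
with respect to the uniform distribution. For every $I$, this product lies in $[0,2^{|I|}]$. Its average over all $I$ is
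$$\Lambda_s=\prod_{m=1}^M(1+s\eta_m\rho_m).$$
Therefore, at every node,
$$|\Theta|\,\mathcal D\ge\mathbb E_{s\sim\nu}\Lambda_s-\zeta,\qquad\zeta:=\mathbb E_I\bigl[2^{|I|}\mathbf 1\{I\text{ is dependent}\}\bigr].\tag{14}$$

For a fixed $I$, dependence has probability at most $\sum_{j<|I|}P^{j-\beta D}\le P^{|I|-\beta D}$ over the dataset. Since $\kappa M=o(D)$,
$$\mathbb E\zeta\le P^{-\beta D}\,\mathbb E_I(2P)^{|I|}\le P^{-\beta D}e^{2P\kappa M}=o(1).$$
By Markov's inequality, $\zeta=o(1)$ with probability $1-o(1)$.

Put $V=\sum_m\eta_m^2\rho_m^2$. Expanding the logarithm gives, uniformly in $\theta$ and $|s|\le s_0$,
$$\ln\Lambda_s=su-\tfrac12s^2V+O(M^{-1/2}).$$
For a typical dataset, pairwise independence shows that $V$ has mean $v$ and variance $O(1/M)$ under a uniform node. Hence, outside an $o(1)$ fraction of the nodes,
$$\mathbb E_{s\sim\nu}\Lambda_s=(1+o(1))\,\ell(u),\qquad\ell(z):=\mathbb E_{s\sim\nu}e^{sz-s^2/2}=\frac{(\nu*\varphi)(z)}{\varphi(z)}.\tag{15}$$

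By the choice of $\nu$,
$$\mathbb E\min\{\ell(G),G^2\}=1-d_{\rm TV}(\chi,\nu*\varphi)>1-\delta.$$
Choose a smooth compactly supported $W$ with $0\le W(z)\le\min\{\ell(z),z^2\}$ and $\mathbb EW(G)>1-\delta$. By (14), (15), and (6),
$$1-d_{\rm TV}(\mathcal D,p^\circ)=\mathbb E_\Theta\min\{|\Theta|\mathcal D,\ u^2/v\}\ge\mathbb E_\Theta W(u)-o(1)=\mathbb EW(G)-o(1).$$
Lemma 5 now gives $d_{\rm TV}(\mathcal D,p^*)<\delta$. The calls are independent, so part 2 follows.

For part 1, repeat the last paragraph with $|\Theta|\mathcal D=1$ and $\ell=1$. This requires neither (14) nor $M=o(D^2)$.

For part 3, whenever the cache is empty, read all $M$ examples and draw $K$ independent nodes from $p^\circ$. Return one, and cache the other $K-1$ together with a counter. Lemma 5 gives the accuracy. The cost is at most $M\lceil N/K\rceil/N\le2M/K$. ∎

## E Proof of Theorem 4

Fix a typical dataset. Store the list of examples and a dictionary that maps $x_m$ to $m$. By [20], a static dictionary on $M$ word-size keys needs $O(M)$ words and answers each lookup deterministically with $O(1)$ probes. A lookup can be run reversibly, and its workspace erased, with twice as many quantum probes.

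> **Algorithm 2: Quantum sampling with a constant number of probes**
>
> 1. Prepare $M^{-1/2}\sum_m|m\rangle$.
> 2. Load $y_m$, rotate an ancilla to $\sqrt{1-y_m^2}\,|0\rangle+y_m|1\rangle$, and unload $y_m$. Measure the ancilla, and restart unless the result is $1$.
> 3. Load $x_m$, and erase $m$ using the dictionary.
> 4. Apply the isometry $R$ and measure the node.

Step 2 succeeds with probability $v\sigma^2\ge\sigma_0^2/2$, so the expected number of probes is $O(1)$. After step 3, the state is $v^{-1/2}\sum_m\eta_m|x_m\rangle$. Step 4 makes no probes, and takes time $O(D\,\mathrm{polylog}\,P)$ by [2, Theorem 3.1]. The resulting amplitude at $\theta$ is $u(\theta)/\sqrt{v|\Theta|}$. The output therefore has law $p^\circ$, and Lemma 5 gives the error bound. ∎

## F Limitations

The results count accesses to words of $\Theta(D)$ bits. They do not give a separation in gate complexity, and they do not charge for quantum-accessible memory. The lower bound concerns a read-only table that is reused. It implies no end-to-end advantage for building one subnetwork whose nodes all fit in the table.

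The upper and lower bounds need not match when the term $D/\log S$ is the smaller one in Theorem 2. We also do not determine the cost exactly at $\delta_1$ or $\delta_2$, or the optimal dependence on a growing cache in the intermediate regime. Finally, $P$ is fixed and the inputs must have linear min-entropy. Highly structured datasets may be much easier to sample from.
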